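\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{prop}{Proposition}

\begin{document}

\title[]{t-SNE, Rings and the Pythagorean Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang and Steinerberger proposed a mean field functional for the t-SNE embedding of a random regular graph and showed that its radial minimizer is a circle or a point, depending on the sign of a parameter. We give a proof in a few lines. The Pythagorean theorem, applied to $(z-w)^2 = z^2 - 2zw + w^2$, turns the functional into a parabola plus a variance, and the minimizer can be read off. Keeping one more term identifies all minimizers without the assumption of radial symmetry.
\end{abstract}
\maketitle

\section{Introduction}
When t-SNE \cite{maaten} is asked to draw a large random regular graph in the plane, it produces a ring, although nothing in the input is circular. Zhang \& Steinerberger \cite{zhang} observed this numerically and modeled it by a functional on probability measures. Their theorem determines the minimizer of this functional among radial measures. The purpose of this note is to give a simpler proof of that theorem. \\

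\textbf{Existing results.}
Linderman \& Steinerberger \cite{linderman} and Arora, Hu \& Kothari \cite{arora} analyzed t-SNE on well-clustered data. At the other extreme, Li \& Mossel \cite{li} showed that nearly uniform affinities force the optimal embedding into a small ball. Rings arising from structureless data were found earlier by Hughes \& Lowe \cite{hughes} in multidimensional scaling. \\

The only earlier proof of the theorem that we know of is the original one \cite[\S 4]{zhang}. The closest related result is due to Davies, Lim \& McCann \cite[Theorem 1.1]{davies}. Building on a convexity argument of Lopes \cite{lopes}, they showed that the centered minimizers of the interaction energy with potential $|x|^4/4 - |x|^2/2$ are the measures on a certain sphere that have isotropic second moments. Their functional is different, but the same description of minimizers appears in \S 2.3. The moment formula \eqref{eq:four} below is known: it is in \cite{zhang} for radial measures and, in matrix form, in \cite{davies} for centered measures. The orthogonal splitting by which we obtain it is an instance of the decomposition of Hoeffding \cite{hoeffding}. Our contribution is the identity \eqref{eq:main}, which decouples the minimization. No result from these papers is assumed. \\

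\textbf{Outline of the paper.} The results are stated in \S 2 and proved in \S 3.
\begin{enumerate}
\item \textbf{Radial Measures.} The complete proof of the theorem is \S 3.1. It treats both signs of the parameter together and gives the exact radius.
\item \textbf{General Measures.} Zhang \& Steinerberger suggested trying to remove the radial assumption. This takes one additional line of computation, see \S 3.2.
\end{enumerate}

\section{The Mean Field Functional}
\subsection{The Result.}
Fix $\sigma \in \mathbb{R}$ and $\delta, p > 0$, and abbreviate $c = \sigma \delta/\sqrt{p}$. For a probability measure $\mu$ on $\mathbb{R}^2$, the functional of \cite{zhang} is
\begin{align*}
J_{\sigma, \delta}(\mu) &= \iint \|x-y\|^4 \, d\mu(x) d\mu(y) - \left( \iint \|x-y\|^2 \, d\mu(x) d\mu(y)\right)^2\\
&\quad + c \left( \iint \|x - y\|^4 \, d \mu(x) d\mu(y)\right)^{1/2}.
\end{align*}
The integrals are finite exactly when $\mu$ has a finite fourth moment, which we assume throughout (equivalently, all other measures have energy $+\infty$). A measure is \textit{radial} if it is invariant under all rotations about some point.

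\begin{thm}[Zhang \& Steinerberger \cite{zhang}]
Up to translation, exactly one radial probability measure minimizes $J_{\sigma,\delta}$ within the radial class. For $\sigma \geq 0$ it is a Dirac measure. For $\sigma < 0$ it is normalized arclength on a circle of radius
$$ R = \left( \frac{3c^2}{8} \right)^{1/4}.$$
\end{thm}

A $k$-regular graph on $n$ vertices corresponds to $\delta = 1/n$ and $p = k/n$. Then $R = (3\sigma^2/8)^{1/4} k^{-1/4} n^{-1/4}$, which is the scaling found in \cite{zhang}.

\subsection{Size and Thickness.}
The original argument is elementary and has several stages. It rescales to $\delta = 1$, decomposes $\mu$ into circles and evaluates two double integrals over pairs of circles. This leads to the problem of minimizing $b + c\sqrt{b/2 + a^2}$ on the region $0 \leq a \leq \sqrt{b}$, where $a$ and $b$ are the second and fourth moments of $\mu$. The two variables are coupled by the square root, and the problem is solved through partial derivatives, a case distinction on the sign of $c$ and a further minimization along the boundary.
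\begin{quote}
\textbf{Main Idea.} Use the square root in $J_{\sigma,\delta}$ itself to measure the \textit{size} of $\mu$, and the variance of the squared distance from the center to measure its \textit{thickness}. Then $J_{\sigma,\delta}$ is a quadratic polynomial in the size plus a positive multiple of the thickness.
\end{quote}
Circles have thickness zero and come in every size, so all that is left is to minimize a parabola. Orthogonality takes the place of the angular integrals, and neither the rescaling nor the constrained problem in two variables is needed.

\subsection{Beyond Radial Measures.}
Without symmetry the ring and its radius persist, but the distribution of mass along the ring is no longer unique. From now on we identify $\mathbb{R}^2$ with $\mathbb{C}$.

\begin{prop}
For $\sigma \geq 0$, the minimizers of $J_{\sigma,\delta}$ among all probability measures are the Dirac measures. For $\sigma < 0$, they are exactly the translates of the probability measures $\mu$ on the circle $\{|z| = R\}$ that satisfy
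$$ \int z \, d\mu(z) = \int z^2 \, d\mu(z) = 0.$$
\end{prop}

In particular, the measure in the Theorem is a global minimizer. For $\sigma<0$ and $n \geq 3$, so is the uniform measure on the vertices of a regular $n$-gon inscribed in that circle. The minimum is therefore attained by a configuration of $n$ points.

\subsection{Open Problems.} Two questions are not addressed here.
\begin{enumerate}
\item \textbf{The Mean Field Ansatz.} The passage from the t-SNE energy to $J_{\sigma,\delta}$ in \cite{zhang} is heuristic, and the Theorem, there as here, concerns only $J_{\sigma,\delta}$. Do minimizers of the t-SNE energy itself concentrate near a circle?
\item \textbf{Higher Order Terms.} The functional comes from a truncated Taylor expansion and cannot distinguish a circle from the vertices of an inscribed equilateral triangle. Which minimizers do the discarded terms prefer?
\end{enumerate}

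\section{One Identity: Proof of the Theorem}
\S 3.1 proves the Theorem and \S 3.2 proves the Proposition. Since $J_{\sigma,\delta}$ is invariant under translation, we may assume that $\mu$ has mean $0$; a radial measure is then radial about $0$. Let $Z, W$ be independent complex random variables with law $\mu$ and write
$$ m = \mathbb{E}|Z|^2, \qquad S = \left( \mathbb{E}|Z-W|^4 \right)^{1/2}, \qquad V = \mathbb{E}\left( |Z|^2 - m \right)^2 = \mathbb{E}|Z|^4 - m^2.$$
Here $S$ is the size and $V$ is the thickness.

\subsection{Radial Measures.}
\begin{proof}[Proof of the Theorem]
We have $\mathbb{E} Z = 0$ and, since $iZ$ has the same law as $Z$, also $\mathbb{E} Z^2 = 0$. By independence, $Z$ and $W$ are orthogonal in $L^2$, and so are $Z^2$, $ZW$ and $W^2$: up to exchanging $Z$ and $W$, the inner products of the latter three are
\begin{equation} \label{eq:orth}
\mathbb{E}\big( Z^2 \, \overline{ZW} \big) = \mathbb{E}\big(Z^2 \overline{Z}\big) \cdot \overline{\mathbb{E} W} = 0 \qquad \mbox{and} \qquad \mathbb{E}\big( Z^2 \, \overline{W^2} \big) = |\mathbb{E} Z^2|^2 = 0.
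\end{equation}
The Pythagorean theorem gives $\mathbb{E}|Z-W|^2 = 2m$ and
\begin{equation} \label{eq:four}
S^2 = \mathbb{E}\left|Z^2 - 2ZW + W^2\right|^2 = 2\, \mathbb{E}|Z|^4 + 4m^2 = 6m^2 + 2V.
\end{equation}
Eliminating $m$ from $J_{\sigma,\delta}(\mu) = S^2 - 4m^2 + cS$, we obtain
\begin{equation} \label{eq:main}
\boxed{ J_{\sigma,\delta}(\mu) = \left( \frac{S^2}{3} + cS \right) + \frac{4}{3} V. }
\end{equation}
On $S \geq 0$, the parabola has its only minimum at $S_* = \max(0, -3c/2)$. The variance $V \geq 0$ vanishes exactly when $|Z|$ is almost surely a constant $r$, and then $S = \sqrt{6}\, r^2$ by \eqref{eq:four}. Both summands are thus minimal if and only if $\mu$ is concentrated on $\{|z| = r\}$ with $\sqrt{6}\, r^2 = S_*$, that is, with $r = 0$ for $\sigma \geq 0$ and $r = R$ for $\sigma < 0$. This set carries exactly one radial probability measure: the Dirac measure in the first case and normalized arclength in the second.
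\end{proof}

\subsection{General Measures.}
\begin{proof}[Proof of the Proposition]
In deriving \eqref{eq:main}, symmetry was only used to make the second inner product in \eqref{eq:orth} vanish. If we keep it, \eqref{eq:four} becomes $S^2 = 6m^2 + 2V + 2|\mathbb{E}Z^2|^2$. Hence, for every $\mu$ with mean $0$,
$$ J_{\sigma,\delta}(\mu) = \left( \frac{S^2}{3} + cS \right) + \frac{4}{3} V + \frac{4}{3} \left| \mathbb{E} Z^2 \right|^2.$$
The measure in the Theorem minimizes all three summands at once. Therefore $\mu$ is a minimizer if and only if $S = S_*$, $V = 0$ and $\mathbb{E}Z^2 = 0$. By the formula for $S^2$, these conditions say that $\mathbb{E}Z^2 = 0$ and that $\sqrt{6}\,|Z|^2 = S_*$ almost surely. Together with $\mathbb{E}Z = 0$, this is the claim.
\end{proof}

\end{document}
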